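\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Ito}{\mathbb{I}}
\newcommand{\FI}{\mathcal{I}}
\newcommand{\Er}{\mathcal{E}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\eff}{\mathrm{eff}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\db}{\,\bar d}

\title{Efficiency bounds for Fourier analysis of cluster point processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much accuracy can be gained over the Whittle estimator of Yang and Guan for stationary Neyman--Scott processes observed on increasing cubes. The benchmark is the sandwich covariance of that estimator with the intensity plugged in, in the limit of no taper and a full frequency range. For a fixed cluster model with a positive, bounded and sufficiently decaying kernel that is smooth in its parameters, no estimator has local minimax risk below the benchmark by more than a fraction $O(1/\kappa)$, where $\kappa$ is the parent intensity. We then find where efficiency breaks down. Consider the scale $\sigma$ of a Thomas process in dimension $d\ge2$, with $\kappa$ and the mean cluster size $\alpha$ known, $\kappa\sigma^d\ge1$ and $\alpha\to\infty$. The efficiency of the Whittle estimator tends to one if and only if $\rho=\kappa\sigma^d/(\log\alpha)^{d/2}\to\infty$, and it tends to zero if $\rho\to0$. For large $\rho$ the loss is $c_d/\rho+O(\rho^{-3/2})+o(1)$, where $c_d$ is an explicit bispectral integral. A cubic statistic recovers the leading term.

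\vspace{0.5em}
\noindent{\it Keywords and phrases:} Bispectrum, Fisher information, irregular sampling, Neyman--Scott process, Thomas process, Whittle likelihood.
\end{abstract}

\section{Introduction}\label{sec:intro}

The processes of \citet{NS} are standard models for clustered point patterns. Their likelihood is an integral over an unobserved pattern of parents, so they are usually fitted through second-order characteristics. Spatial domain methods include composite likelihood \citep{Guan,SY} and Palm likelihood \citep{TOS}. In the frequency domain, \citet{YG} developed an estimator based on the periodogram, following \citet{Whittle}. It performed well against two spatial domain methods in their simulations of the Thomas process.

However, such comparisons do not tell us how much information all of these methods leave unused. Quasi-likelihood theory identifies the best first-order \citep{GJW} and second-order \citep{Deng} estimating functions, but says nothing about other estimators. \citet{Mas} gives minimax rates for nonparametric estimation of the spectrum, and \citet{HJS} study the loss of Fisher information under thinning and superposition. Neither gives an efficiency constant for a parametric cluster model. The obvious upper bound is the information of the complete data, with parents and family labels revealed. It grows linearly with the parent intensity, while the information used by the Whittle estimator stays bounded. We know of no earlier bound that closes this gap.

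In this article, we bound the Fisher information of the observed pattern itself. Section \ref{sec:model} sets out the model and the benchmark. In Section \ref{sec:dense}, we show that for a fixed regular cluster model the gain available over the Whittle estimator is $O(1/\kappa)$, jointly for all cluster parameters. In Section \ref{sec:threshold}, we let the clusters grow. For the scale of a Thomas process in dimension $d\ge2$, with the other parameters known, we obtain the threshold $\kappa\sigma^d\asymp(\log\alpha)^{d/2}$. Our upper and lower bounds agree in the leading term of the loss, including its constant. In the plane, large clusters therefore destroy efficiency only when their size is exponential in the overlap $\kappa\sigma^2$.

The main difficulty is the upper bound in Section \ref{sec:threshold}. Large clusters reveal a band of Fourier coefficients of the parents almost exactly. We must show that a change of scale can nevertheless be hidden by moving the parents, even near the rare regions that contain none. Bounding the information of a marginal by a vector field in the hidden variables is an idea used by \citet{BBN}; see also \citet{Gobet}. Our vector field is built from a random quadrature rule, using the iteration familiar from irregular sampling \citep{Gro}. The lower bound projects the score on polynomials, as in \citet{Jar}.

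All proofs are in the Appendix.

\section{Neyman--Scott processes and the Whittle estimator}\label{sec:model}

\subsection{Preliminaries}

We write $\widehat g(\omega)=\int g(x)e^{-i\omega\cdot x}dx$ and $\bar d\omega=(2\pi)^{-d}d\omega$. The Euclidean norm is $|\cdot|$, and $\|\cdot\|_j$ is the $L^j$ norm of a function or a random variable.

Let $\Phi$ be a Poisson process of parents on $\R^d$ with intensity $\kappa$. Each parent $y$ independently produces a Poisson cluster with intensity $q_\theta(\cdot-y)$. Here $q_\theta=\alpha k$, where $k$ is a probability density, and both $\alpha$ and $k$ may depend on $\theta$, which ranges over an open subset of $\R^p$. The union $X$ of the clusters has intensity $\lambda=\kappa\alpha$. We use $(\lambda,\theta)$ as the parameter. The spectral density is
\[
f_{\lambda,\theta}=(2\pi)^{-d}\lambda s,\qquad s(\omega)=1+\alpha|\widehat k(\omega)|^2 .
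\]

\begin{assumption}\label{ass}
For every $x$, $q_\theta(x)$ is positive and continuously differentiable in $\theta$. Locally uniformly in $\theta$,
\[
q_\theta(x)\{1+|\nabla_\theta\log q_\theta(x)|^4\}\le C(1+|x|)^{-2d-1}.
\]
\end{assumption}

This covers the Thomas process, where $k$ is the $\mathcal N(0,\sigma^2\mathrm{Id})$ density, and its anisotropic versions. It excludes the Mat\'ern cluster process.

We observe $X$ in centered cubes $D_n$ whose sides tend to infinity. Let $\FI_n(\theta)$ be the Fisher information matrix of $X\cap D_n$ for $\theta$ when $\lambda$ is known. Lower bounds on risk obtained from $\FI_n$ remain valid when $\lambda$ is unknown.

\subsection{The Whittle estimator and its covariance}

Let $\widehat I$ be the tapered periodogram of \citet{YG} and let $D$ be a compact symmetric set of frequencies. We consider the reduced estimator from their Section 7.3, which minimizes
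\[
\int_D\big\{\widehat I(\omega)/f_{\widehat\lambda,\theta}(\omega)+\log f_{\widehat\lambda,\theta}(\omega)\big\}d\omega,
\qquad \widehat\lambda=X(D_n)/|D_n| .
\]
Its linearized estimating function is $(2\lambda)^{-1}\int_D s^{-2}\nabla_\theta s\,\{(2\pi)^d\widehat I-\widehat\lambda s\}\db\omega$. Let $c(\omega)=\sum_x e^{-i\omega\cdot x}$, summed over one cluster with parent at the origin, and put
\begin{equation}\label{eq:GB}
\begin{gathered}
\Gamma=\frac12\int(\nabla_\theta\log s)(\nabla_\theta\log s)^\top\db\omega,\qquad
B=\frac{\Ex[\beta\beta^\top]}{4\alpha\lambda},\\
\beta=\int\frac{\nabla_\theta s}{s^2}\{|c(\omega)|^2-c(0)s(\omega)\}\db\omega .
\end{gathered}
\end{equation}
These are finite because $\nabla_\theta s$ is bounded and integrable. As $D\uparrow\R^d$ and the taper tends to one, the sandwich covariance of the estimator tends to
\begin{equation}\label{eq:Sigma}
\Sigma=\Gamma^{-1}(\Gamma+B)\Gamma^{-1}.
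\end{equation}
Indeed, the sensitivity of the estimating function is $\Gamma$. In its variance, products of covariances contribute $\Gamma$. The remaining joint cumulants are $\kappa$ times moments of one cluster, and they contribute $B$. The matrix $\Sigma$ is our benchmark. We do not use a central limit theorem for the estimator.

\section{Efficiency under heavy overlap}\label{sec:dense}

For fixed $\theta$, the number of clusters that overlap at a location is proportional to $\lambda$.

\begin{theorem}[Information bound for Neyman--Scott processes]\label{thm:dense}
Let $d\ge1$ and suppose that Assumption \ref{ass} holds. For each $\theta_0$ there are a neighborhood of $\theta_0$ and a constant $C$ such that the following assertions hold for all $\lambda\ge1$.
\begin{itemize}
\item[(i)] For $\theta$ in the neighborhood and every unit vector $v$,
\[
\limsup_{n\to\infty}|D_n|^{-1}v^\top\FI_n(\theta)v\le v^\top\Gamma(\theta)v+C/\lambda .
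\]
\item[(ii)] If $\Gamma(\theta_0)$ is invertible, then for all estimators $\widetilde\theta_n$ based on $X\cap D_n$ and every unit vector $a$,
\[
\lim_{\delta\downarrow0}\liminf_{n\to\infty}\sup_{|\theta-\theta_0|\le\delta}
|D_n|\,\Ex_{\lambda,\theta}\{a^\top(\widetilde\theta_n-\theta)\}^2
\ge(1-C/\lambda)\,a^\top\Sigma(\theta_0)a .
\]
\end{itemize}
\end{theorem}
\begin{proof}See Appendix \ref{app:dense}.\end{proof}

\begin{remark}
The unreduced estimator, which also estimates $\lambda$ from the Whittle likelihood, approaches the same bound. In the coordinates $(\log\lambda,\theta)$, the sensitivity matrix in Theorem 6.1 of \citet{YG} does not depend on $\lambda$, and their fourth-order term is $O(1/\lambda)$. The Schur complement for $\theta$ of that sensitivity matrix tends to $\Gamma$ as $D\uparrow\R^d$, because $\nabla_\theta\log s$ is integrable.
\end{remark}

\section{The efficiency threshold for Thomas processes}\label{sec:threshold}

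The constant in Theorem \ref{thm:dense} depends on $\alpha$, so the theorem does not say how much overlap large clusters require. We answer this for the Thomas process with $\theta=\sigma^2$ and with $\kappa$ and $\alpha$ known. Here $s(\omega)=1+\alpha e^{-\sigma^2|\omega|^2}$, and the parents are visible above the noise at frequencies $|\omega|<(\log\alpha)^{1/2}/\sigma$. Up to a constant, the number of parents per visible Fourier coefficient is
\[
\rho=\frac{\kappa\sigma^d}{(\log\alpha)^{d/2}} .
\]
With $\omega_3=-\omega_1-\omega_2$, define
\begin{equation}\label{eq:cd}
\begin{gathered}
\Gamma_2=2\int_{|\omega|\le1}|\omega|^4\db\omega,\qquad
\Gamma_3=\frac16\iint_{\max_i|\omega_i|\le1}\Big(\sum_{i=1}^3|\omega_i|^2\Big)^2\db\omega_1\db\omega_2,\\
c_d=\Gamma_3/\Gamma_2 .
\end{gathered}
\end{equation}
In the plane, elementary integration gives $c_2=\frac{31}{96\pi}-\frac{117\sqrt3}{256\pi^2}\approx0.0226$.

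\begin{theorem}[Fisher information of the Thomas process]\label{thm:main}
Let $d\ge2$. There are constants $\rho_0$ and $C$, and a function $\varepsilon(\alpha)$ tending to zero as $\alpha\to\infty$, all depending only on $d$, with the following property. Suppose that $\alpha\ge e$ and $\kappa\sigma^d\ge1$. Let $\FI$ be any limit point of $\FI_n(\sigma^2)/|D_n|$, with $\kappa$ and $\alpha$ known.
\begin{itemize}
\item[(i)] $\FI/\Gamma\ge\{1-\varepsilon(\alpha)\}(1+c_d/\rho)$.
\item[(ii)] If $\rho\ge\rho_0$, then $\FI/\Gamma\le1+c_d/\rho+C\rho^{-3/2}+\varepsilon(\alpha)$.
\end{itemize}
Assertion (i) also holds with $\FI$ replaced by the limiting Godambe information per unit volume, $\lim_n(\partial_\theta\Ex Q_n)^2/(|D_n|\var\,Q_n)$, of a cubic polynomial $Q_n$ in $X\cap D_n$.
\end{theorem}
\begin{proof}See Appendices \ref{app:lower} and \ref{app:upper}.\end{proof}

Let $\eff=1/(\Sigma\FI)$ be the efficiency of the Whittle estimator. By a second-order estimating function we mean the centered version of
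\begin{equation}\label{eq:second}
\sum_{x\ne x'\in X\cap D_n}g(x-x')+bX(D_n),\qquad g\in L^1\cap L^\infty\text{ even},\quad b\in\R .
\end{equation}
Its efficiency is its limiting Godambe information per unit volume divided by $\FI$.

\begin{corollary}[Sharp threshold]\label{cor}
In the setting of Theorem \ref{thm:main}, take any sequence of models with $\alpha\to\infty$ and $\kappa\sigma^d\ge1$.
\begin{itemize}
\item[(i)] $\eff\to1$ if and only if $\rho\to\infty$. If $\rho\to0$, then $\eff\to0$.
\item[(ii)] Uniformly in $\rho\ge\rho_0$, $\eff=1-c_d/\rho+O(\rho^{-3/2})+o(1)$.
\item[(iii)] Every second-order estimating function has efficiency at most $\{1+o(1)\}/(1+c_d/\rho)$.
\end{itemize}
\end{corollary}
\begin{proof}See Appendix \ref{app:cor}.\end{proof}

\section{Concluding remarks and possible extensions}

In the models considered here, heavy overlap leaves almost no room to improve on the Whittle estimator. For the scale of large Thomas clusters, no reweighting of pairs recovers the information that is lost. Triples of Fourier coefficients recover its leading term, and statistics of higher order add nothing to that term.

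Our results are asymptotic, with the window growing first. They do not cover the sparse design $\kappa\sigma^2=0.05$ simulated by \citet{YG}. Theorem \ref{thm:dense} allows an unknown $\alpha$, but we have proved the sharp threshold only for the scale, with $\alpha$ known and $d\ge2$. Changing $\alpha$ at fixed $\lambda$ changes the number of parents, which a motion of the parents cannot imitate. The threshold for that parameter remains open.

\appendix

\section{Scores and reduction to the torus}\label{app:torus}

A dot denotes the derivative along $\theta+tv$ with $\lambda$ fixed, and we abbreviate $v^\top\FI_nv$ and $v^\top\Gamma v$ to $\FI_n$ and $\Gamma$. We write $\Ito_j$ for the $j$th Wiener--It\^o integral of a Poisson process \citep[Chapter 12]{LP}. Integrals of different orders are orthogonal. For intensity $\rho$ and symmetric $h$, $\Ex\,\Ito_j(h)^2=j!\rho^j\|h\|_2^2$.

Let $W\supset D_n$ be a centered cube with side $L$ and volume $V=L^d$. As complete data, take each parent in $W$ with its whole cluster, and each other parent that has offspring in $D_n$ with those offspring. These marked parents form a finite Poisson process. The logarithmic derivative of its intensity at $(y;x_1,\dots,x_m)$ is
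\[
\ell=\frac{\dot\kappa}{\kappa}-\int\dot q(x-y)dx+\sum_{i=1}^m\frac{\dot q}{q}(x_i-y),
\]
where the integral is over $\R^d$ if $y\in W$ and over $D_n$ otherwise. The complete score $S_c$ is the compensated sum of $\ell$. By Assumption \ref{ass}, the integrals of $\ell^2$ and $\ell^4$ against the intensity are $O(V)$. Hence, for fixed $\lambda$ and locally uniformly in $\theta$,
\begin{equation}\label{eq:Sc}
\Ex S_c^2\le CV,\qquad \Ex S_c^4\le CV^2 .
\end{equation}
The same assumption justifies differentiating the density under the integral sign. Thus $\partial_t\Ex F=\Ex[FS_c]$ whenever $F$ is bounded by a polynomial in the number of points. The score of any part of the data is the conditional expectation of $S_c$ given that part.

Let $\FI_L^\circ$ be the information in the same model on the torus $\T=\R^d/L\Z^d$, with $q$ periodized.

\begin{lemma}\label{lem:torus}
$\limsup_n\FI_n/|D_n|\le\limsup_{L\to\infty}\FI_L^\circ/L^d$.
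\end{lemma}
\begin{proof}
Let $D_n$ have side $a$, and take $L=a+2r$ with $r=a^{(2d+1)/(2d+2)}$. Then $V/|D_n|\to1$. Wrapping the clusters whose parents lie in $W$ gives the torus process $X^\circ$. If $X^\circ$ and $X$ differ on $D_n$, then some contributing offspring is at distance at least $r$ from its parent. This has probability $O(a^dr^{-d-1})=o(1)$.

Let $S$ be the score of $X\cap D_n$ and let $F$ be $S$ clipped to $[-M\sqrt V,M\sqrt V]$. Let $F^\circ$ be the same bounded function evaluated at $X^\circ\cap D_n$. Then $\|F-F^\circ\|_2=o(\sqrt V)$, and \eqref{eq:Sc} gives
\[
\FI^\circ_L\ge2\Ex[F^\circ S_c]-\Ex(F^\circ)^2=\FI_n-\Ex(S-F)^2+o(V)\ge\FI_n-CV/M^2+o(V).
\]
Let $n\to\infty$ and then $M\to\infty$.
\end{proof}

On $\T$, all kernels are periodized and sums over $\omega$ run over $(2\pi/L)\Z^d$.

\section{Proof of Theorem \ref{thm:dense}}\label{app:dense}

We work on $\T$. Constants are independent of $L\ge1$ and $\lambda\ge1$, and locally uniform in $\theta$.

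\subsection{A norm bound from the generating functional}

For $u:\T\to(-1,0]$ let $\Pi_u=\prod_{x\in X}\{1+u(x)\}$. The \emph{symbol} of a square integrable function $F$ of $X$ is the map $u\mapsto\Ex[F\Pi_u]/\Ex\Pi_u$. It determines $F$, since a finite signed measure on configurations is determined by its generating functional.

\begin{lemma}\label{lem:fock}
If $F$ has symbol $\sum_{j\ge1}\langle r_j,u^{\otimes j}\rangle/j!$ with symmetric kernels $r_j$, then
\[
\Ex F^2\le\sum_{j\ge1}\frac{\|r_j\|_2^2}{j!\,\lambda_1^j},\qquad\lambda_1=\lambda e^{-\alpha}.
\]
\end{lemma}
\begin{proof}
Assume that the sum is finite. The clusters with exactly one point form a Poisson process $X_1$ of intensity $\lambda_1$, independent of the other clusters. Let $F'=\sum_j\Ito_j(r_j)/(j!\lambda_1^j)$, with the integrals taken with respect to $X_1$. Its second moment is the displayed sum. Weighting by $\Pi_u/\Ex\Pi_u$ changes the intensity of $X_1$ to $\lambda_1(1+u)$, and so changes the mean of $\Ito_j(r_j)$ to $\lambda_1^j\langle r_j,u^{\otimes j}\rangle$. Therefore $\Ex[F'\mid X]$ has the same symbol as $F$, and equals $F$.
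\end{proof}

\subsection{Approximation of the score}

Put $w(y)=\int q(x-y)u(x)dx$. Then
\[
\log\Ex\Pi_u=\kappa\int(e^w-1)
=\lambda\int u+\frac{\lambda}{2V}\sum_\omega(s-1)|\widehat u|^2+\frac\lambda\alpha\int\Big(e^w-1-w-\frac{w^2}2\Big).
\]
The symbol of the score $S$ is the derivative of this expression. It equals $\lambda(2V)^{-1}\sum_\omega\dot s|\widehat u|^2$ plus $\lambda$ times terms of degree at least three in $u$.

Define the even function $g$ by $\widehat g=\dot s/s^2$. Both $s-1\ge0$ and $\dot s$ are Fourier transforms of integrable functions, so $g\in L^1(\R^d)$ by Wiener's lemma. Its periodization is bounded uniformly in $L$, by Parseval's identity and $|\widehat g|\le C(|\widehat q|^2+|\widehat{\dot q}|^2)$. Let $T$ be the centered version of
\[
\frac1{2\lambda}\iint g(x-x')\,(X-\lambda)(dx)\,(X-\lambda)(dx').
\]
Under the weight $\Pi_u/\Ex\Pi_u$ the clusters still form a Poisson process. The intensity of $X$ becomes $\lambda(1+m_u)$ and its second factorial cumulant density becomes $\lambda\gamma_u$, where
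\begin{align*}
m_u&=(1+u)(k*e^w)-1,\\
\gamma_u(x,x')&=\alpha\{1+u(x)\}\{1+u(x')\}\int k(x-y)k(x'-y)e^{w(y)}dy .
\end{align*}
Thus the symbol of $T$ is
\[
\frac\lambda2\langle m_u,g*m_u\rangle+\frac{g(0)}2\int m_u+\frac12\iint g(x-x')(\gamma_u-\gamma_0)(x,x')\,dx\,dx' .
\]
The linear part of $m_u$ has Fourier coefficients $s\widehat u$. The quadratic part of the first term therefore equals that of the symbol of $S$. Consequently, $S-T$ has symbol $\lambda R+R'$, where $R$ starts in degree three, $R'$ starts in degree one, and neither depends on $\lambda$.

Expand the exponentials. The kernel of degree $j$ of $R$ or $R'$ is a sum of at most $C^j$ integrals over connected graphs, with bounded coefficients. Each graph has vertices $x_1,\dots,x_j$, at most four integrated vertices, and at most $j+3$ edges. Each edge carries one of $k,q,\dot q,g$, evaluated at the difference of its endpoints. These functions are bounded in $L^1(\T)$ and $L^\infty(\T)$. Integrating along a spanning tree bounds the $L^1$ norm of the kernel by $VC^j$. Integrating along a spanning forest rooted at the $x_i$ bounds its supremum by $C^j$. Lemma \ref{lem:fock} now gives
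\begin{equation}\label{eq:ST}
\Ex(S-T)^2\le V\sum_{j\ge3}\frac{\lambda^2C^j}{j!\lambda^j}+V\sum_{j\ge1}\frac{C^j}{j!\lambda^j}\le\frac{CV}\lambda .
\end{equation}

Let $\Gamma_L=(2V)^{-1}\sum_\omega(\dot s/s)^2$. Differentiating the mean of $T$ gives $\Ex[ST]=V\Gamma_L$. The second Wiener--It\^o component of $T$ in the Poisson process of clusters has variance $\frac12\sum_\omega\widehat g^2s^2=V\Gamma_L$. Hence $\Ex T^2\ge V\Gamma_L$, and
\[
\FI_L^\circ=\Ex(S-T)^2+2\Ex[ST]-\Ex T^2\le V(\Gamma_L+C/\lambda).
\]
Moreover, $\Gamma_L$ is half the integral over $\R^d$ of $g$ against the periodized inverse transform of $\dot s$. Dominated convergence gives $\Gamma_L\to\Gamma$, and Lemma \ref{lem:torus} proves (i).

For (ii), take $v=\Gamma(\theta_0)^{-1}a$. Let $\pi$ be a smooth prior for $t$ with finite information $\FI(\pi)$, supported on $|tv|\le\delta$. We may clip $a^\top\widetilde\theta_n$ to the range of $a^\top\theta$. The van Trees inequality \citep{GL} bounds the Bayes risk below by
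\[
(a^\top v)^2\Big/\Big\{\int v^\top\FI_n(\theta_0+tv)v\;\pi(dt)+\FI(\pi)\Big\}.
\]
Apply (i), the reverse Fatou lemma (justified by \eqref{eq:Sc}), and the continuity of $\Gamma$. The limit in (ii) is then at least $a^\top\Gamma^{-1}a-C/\lambda$. Finally, $\Sigma=\Gamma^{-1}+O(1/\lambda)$ by \eqref{eq:GB} and \eqref{eq:Sigma}. \hfill$\Box$

\section{Proof of Theorem \ref{thm:main}(i)}\label{app:lower}

The ratios $\FI/\Gamma$ and $B/\Gamma$ are unchanged by a dilation of space or a reparametrization. In all remaining appendices we may therefore assume
\begin{equation}\label{eq:units}
\kappa=\rho,\qquad\widehat k_t(\omega)=\alpha^{-|\omega|^2/2}e^{-t|\omega|^2},
\end{equation}
with true value $t=0$. Then $\sigma^2=\log\alpha$, $\dot k=\Delta k$, $s=1+\alpha^{1-|\omega|^2}$ and $\dot s=-2|\omega|^2(s-1)$. The quantity $\Gamma$ depends only on $\alpha$ and $d$, and it tends to $\Gamma_2$ by dominated convergence.

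Fix $\delta\in(0,1)$. Let $g_2(x_1,x_2)$ and $g_3(x_1,x_2,x_3)$ be real, symmetric, translation invariant kernels. We require their Fourier transforms on $\{\sum_i\omega_i=0\}$ to be real, smooth and compactly supported in $\{0<|\omega_i|\le1-\delta\text{ for all }i\}$. Put
\begin{gather*}
G_3=\rho^{-2}g_3,\qquad G_2(x,x')=\rho^{-1}g_2(x,x')-3\rho^{-2}g_3(x,x,x'),\\
G_1=2\rho^{-2}g_3(0,0,0)-\rho^{-1}g_2(0,0).
\end{gather*}

First integrate these kernels against powers of $\Phi-\rho$ restricted to $D_n$, and add the results. Up to a constant, the sum is
\[
\rho^{-1}\Ito_2(g_21_{D_n^2})+\rho^{-2}\Ito_3(g_31_{D_n^3})
+3\rho^{-1}\Ito_1\Big(1_{D_n}\int_{D_n}g_3(x,x,\cdot)dx\Big).
\]
The last term has variance $o(|D_n|)$, because $\int_{\R^d}g_3(x,x,x')dx=0$. The limiting variance per unit volume is therefore
\begin{equation}\label{eq:varQ}
2\int\widehat g_2^2\db\omega+\frac6\rho\iint\widehat g_3^2\db\omega_1\db\omega_2 .
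\end{equation}

To obtain a statistic, divide $\widehat G_j$ by $\prod_{i\le j}\alpha\widehat k_0(\omega_i)$. In particular, $G_1$ is divided by $\alpha$. Let $Q_n$ be the sum of the integrals of these new kernels against powers of $X-\lambda$ restricted to $D_n$.

The Fourier transform of the $j$th complete cumulant measure of $X$, at $\sum_i\omega_i=0$, is $\rho\sum_\pi\prod_{b\in\pi}\alpha\widehat k_t(\sum_{i\in b}\omega_i)$. Here $\pi$ runs over the partitions of $\{1,\dots,j\}$ and records which arguments are the same offspring. Divide by $\prod_i\alpha\widehat k_0(\omega_i)$. When all $|\omega_i|\le1-\delta$, a block of size $m\ge2$ contributes at most $\alpha^{1-m+m(1-\delta)^2/2}\le\alpha^{-\delta}$. For $j\le6$, the normalized transform and its derivative at $t=0$ are thus
\begin{equation}\label{eq:spectra}
\rho\{1+O(\alpha^{-\delta})\}\qquad\text{and}\qquad\rho\Big\{-\sum_i|\omega_i|^2+O(\alpha^{-\delta})\Big\}.
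\end{equation}

Now apply the product formula for cumulants \citep[Theorem 2.3.2]{Bri}. It expresses $\lim_n\var\,Q_n/|D_n|$ as a finite sum over indecomposable partitions without singletons. Each term is an integral of two kernel transforms and one cumulant transform per block. The passage to the limit is valid because the kernels decay rapidly in the differences and the reduced cumulant measures are finite. The same formula gives \eqref{eq:varQ} when all cumulant transforms equal $\rho$. Thus, by \eqref{eq:spectra}, the limit is \eqref{eq:varQ} up to an error $O\{\alpha^{-\delta}(1+\rho^{-3})\}$. With an error of the same order,
\begin{align*}
\lim_n\frac{\partial_t\Ex Q_n}{|D_n|}
&=-2\rho\int\widehat G_2|\omega|^2\db\omega-\rho\iint\widehat G_3\sum_i|\omega_i|^2\db\omega_1\db\omega_2\\
&=-2\int\widehat g_2|\omega|^2\db\omega+\frac1\rho\iint\widehat g_3\sum_i|\omega_i|^2\db\omega_1\db\omega_2 .
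\end{align*}
Both errors tend to zero uniformly, since $\rho\ge(\log\alpha)^{-d/2}$.

By the Cauchy--Schwarz inequality,
\[
\FI_n\ge(\partial_t\Ex Q_n)^2/\var\,Q_n\ge2\partial_t\Ex Q_n-\var\,Q_n .
\]
Let $\epsilon>0$. Choose $\delta,g_2,g_3$ so that $\widehat g_2$ and $\widehat g_3$ are close in $L^2$ to $-|\omega|^2$ and $\frac16\sum_i|\omega_i|^2$ on the domains in \eqref{eq:cd}. The limit per unit volume of the right side is then at least $(1-\epsilon)(\Gamma_2+\Gamma_3/\rho)-o(1)$, uniformly in $\rho$. As $\epsilon$ is arbitrary, this proves (i) and the assertion about $Q_n$. \hfill$\Box$

\section{Polynomial fields and random quadrature}\label{app:quad}

In this appendix $\Phi$ is Poisson on $\T$ with intensity $\rho\ge1$, and $Z=\rho^{-1/2}(\Phi-\rho)$. Let $P_a$ be the projection on the frequencies $|\omega|\le a$, and let $P=P_1$. For a Lipschitz function $F$ of the positions of the parents, $|\partial F|$ is its local Lipschitz constant. Thus $|\partial F|^2=\sum_{y\in\Phi}|\nabla_yF|^2$ almost everywhere. Vector fields are treated coordinate by coordinate.

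\subsection{Polynomial fields}

A \emph{polynomial field} is a finite sum of terms
\[
\Psi(x)=V^{-j}\sum_{\omega_1,\dots,\omega_j}m(\omega_1,\dots,\omega_j)\prod_{l=1}^j\widehat Z(\omega_l)e^{i\omega_l\cdot x},\qquad j\ge0 .
\]
The number of terms, their degrees, $\sup|m|$ and the support radius of $m$ must be bounded independently of $L$, $\rho$ and $\alpha$. Constants below depend only on these bounds and on $d$. The class is closed under products, derivatives, bounded Fourier multipliers and the maps $\Psi\mapsto P_a(\Psi Z)$.

\begin{lemma}\label{lem:poly}
Let $\Psi$ be a real polynomial field. For every $j\ge1$ and $\omega\ne0$,
\[
\|\Psi(x)\|_j+\big\||\partial\Psi(x)|\big\|_j\le C_j,\qquad
\Ex\sum_{y\in\Phi}\Psi(y)^8\le C\rho V,\qquad
\Ex|\widehat\Psi(\omega)|^2\le CV .
\]
\end{lemma}
\begin{proof}
For $j\ge2$, the joint cumulant of $\widehat Z(\omega_1),\dots,\widehat Z(\omega_j)$ is $\rho^{1-j/2}V1\{\sum_l\omega_l=0\}$. In the mean of a term of degree $j$, a partition with $b$ blocks leaves $O(V^{j-b})$ frequency tuples, each contributing $O(V^{b-j})$. So every polynomial field has bounded mean. Applying this to powers bounds all moments.

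Next, $\nabla_y\widehat Z(\omega)=-i\omega\rho^{-1/2}e^{-i\omega\cdot y}$ and
\[
\rho^{-1}\sum_ye^{-i(\omega+\omega')\cdot y}=\rho^{-1/2}\widehat Z(\omega+\omega')+V1\{\omega+\omega'=0\}.
\]
Hence $|\partial\Psi|^2$ is a polynomial field, which completes the first bound. The second follows from $\sum_y\Psi(y)^8=\rho\int\Psi^8(1+\rho^{-1/2}P_aZ)$ for a large fixed $a$.

For the third, expand $\Ex|\widehat\Psi(\omega)|^2$ for a term of degree $j$. Since $\omega\neq0$, a partition of the $2j$ factors contributes only if some block meets both halves. The condition that the first $j$ frequencies add to $\omega$ is then independent of the $b$ block constraints. The contribution is $O(V^{2-2j}V^bV^{2j-b-1})=O(V)$.
\end{proof}

\subsection{Quadrature at the parents}

\begin{lemma}\label{lem:quad}
Let $d\ge2$. There is $\rho_0=\rho_0(d)$ with the following property. Let $\rho\ge\rho_0$, let $r$ be a real polynomial field and let $\epsilon>0$. Color the parents independently and uniformly with $\lfloor\rho/\rho_0\rfloor$ colors. For all large $L$ there are weights $(\eta_y)_{y\in\Phi}$ and a field $r^\flat$ such that
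\begin{gather}
P_2\Big(r-\sum_y\eta_y\delta_y\Big)=P_2r^\flat,\qquad\|r^\flat(x)\|_4\le\epsilon,\label{eq:quad}\\
\Ex\sum_y(|\eta_y|+|\partial\eta_y|)^j\le C_jV\rho^{1-j},\qquad j\ge1 .\label{eq:weights}
\end{gather}
The constants do not depend on $\epsilon$. The construction commutes with translations. Given the number of parents and their colors, the weights are Lipschitz in the positions.
\end{lemma}

We use two published results.
\begin{itemize}
\item[(R)] If $E$ is a measurable subset of a convex body $Q\subset\R^d$ and $f$ is a polynomial of degree at most $n$, then $\sup_Q|f|\le(4d|Q|/|E|)^n\sup_E|f|$ \citep{BG}.
\item[(N)] Consider a class of sets of Vapnik--Chervonenkis dimension at most $v$, and $N\ge\max(v,32)$ independent points with a common law. The probability that they miss some set in the class of probability at least $1/4$ is at most $2(2eN/v)^v2^{-N/8}$ \citep{BEHW}.
\end{itemize}
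We apply (N) to the positivity sets of a $v$-dimensional space of polynomials, which have dimension at most $v$.

\begin{proof}[Proof of Lemma \ref{lem:quad}]
Set $\rho_0=K^{d+1}$, where $K$ is a large integer to be chosen. Let $\Phi'$ be one color class, extended periodically to $\R^d$. Its intensity lies in $[\rho_0,2\rho_0]$. We use scales $R=1,\dots,M$, where $2M<L$, and put $n=KR$. In Steps 1 and 2 the constants do not depend on $K$.

\vspace{0.3em}
\noindent\textit{Step 1: a local Gram matrix}. Let $\mathbf p$ be the vector of orthonormal Legendre products on $[-1,1]^d$ of total degree less than $n$. On that cube, $|\mathbf p|+|\nabla\mathbf p|\le C^n$. Let $\chi:\R^d\to[0,1]$ be Lipschitz, equal to one on $[-\frac12,\frac12]^d$ and supported in $[-1,1]^d$. For $x\in\R^d$, put $u_y=(y-x)/R$ and
\[
\nu=1+\sum_{y\in\Phi'}\chi(u_y),\qquad
G=\nu^{-1}\sum_{y\in\Phi'}\chi(u_y)\mathbf p(u_y)\mathbf p(u_y)^\top .
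\]
Let $\gamma_R(x)$ be the least eigenvalue of $G$. We claim that for some $C_0$ and all large $K$,
\begin{equation}\label{eq:gram}
\Pr\{\gamma_R(x)\le3C_0^{-n}\}\le C\exp(-cKn^d).
\end{equation}

Let $f\ne0$ have degree less than $n$, and let $C_1=2^{d+4}d$. By (R), one of the two sets
\[
\Big\{u\in[-\tfrac12,\tfrac12]^d:\ \pm f(u)>C_1^{-n}\sup_{[-1,1]^d}|f|\Big\}
\]
has volume at least $1/4$. Note that $\rho_0R^d=Kn^d\le n^{d+1}$. Except with the probability in \eqref{eq:gram}, at least $Kn^d/2$ of the $u_y$ lie in the small cube, and $\nu\le1+2^{d+2}n^{d+1}$. By (N) with $v=n^d$, these points hit every such set of volume at least $1/4$, with an exceptional probability of the same form. If $f=a^\top\mathbf p$ and $|a|=1$, then $\sup|f|\ge2^{-d/2}$. Hence $a^\top Ga\ge2^{-d}C_1^{-2n}/\nu$, which proves \eqref{eq:gram}.

\vspace{0.3em}
\noindent\textit{Step 2: approximate reconstruction}. When $\gamma_R(x)\ge C_0^{-n}$, define
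\[
a_R(x,y)=\nu^{-1}\chi(u_y)\,\mathbf p(0)^\top G^{-1}\mathbf p(u_y).
\]
Then $\sum_y|a_R(x,y)|\le C^n$, and $\sum_ya_R(x,y)f(y)=f(x)$ for every polynomial $f$ of degree less than $n$.

Fix a real Schwartz function $\zeta$ whose transform is one on $|\omega|\le2$ and zero on $|\omega|\ge3$. Its partial derivatives of order $n$ are bounded by $C^n(1+|x|)^{-d-1}$. Taylor's theorem and $(dR)^n/n!\le(ed/K)^n$ give
\[
\Big|\zeta(x-x')-\sum_ya_R(x,y)\zeta(y-x')\Big|\le(C/K)^n(1+|x-x'|)^{-d-1}.
\]
Let $\varpi$ be the multiple of $(1+|x|)^{-d-1}$ with integral $1/2$. We now fix $K$ so large that the right side is at most $\varpi(x-x')$ for all $R$.

\vspace{0.3em}
\noindent\textit{Step 3: choice of the scale}. Let $\tau_R(x)$ be $C_0^n\gamma_R(x)-1$ clipped to $[0,1]$. Put
\begin{gather*}
\pi_R=\tau_R\prod_{R'<R}(1-\tau_{R'}),\qquad\pi_*=1-\sum_{R\le M}\pi_R,\qquad
b(x,y)=\sum_{R\le M}\pi_R(x)a_R(x,y),\\
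\Er(x,x')=\{1-\pi_*(x)\}\zeta(x-x')-\sum_yb(x,y)\zeta(y-x').
\end{gather*}
Step 2 gives the deterministic bound $|\Er(x,x')|\le\varpi(x-x')$. If $g=P_2g$, then $g=\zeta*g$, and so
\begin{equation}\label{eq:recon}
g(x)=\sum_yb(x,y)g(y)+\int_{\R^d}\Er(x,x')g(x')dx'+\pi_*(x)g(x).
\end{equation}

Let $R(x)$ be the first $R$ with $\gamma_R(x)>3C_0^{-KR}$, or $M$ if there is none. The weights $\pi_R(x)$ with $R>R(x)$ vanish in a neighborhood of the configuration. Let $N(x)$ count the points of $\Phi'$ in $x+[-R(x),R(x)]^d$. The least eigenvalue is a Lipschitz function of $G$, and $\|G^{-1}\|\le C_0^n$ on the support of $\tau_R$. The product rule therefore gives
\begin{equation}\label{eq:U}
\sum_y\frac{|b(x,y)|+|\partial b(x,y)|}{\varpi(x-y)}\le U(x),\qquad
|\partial\Er(x,x')|\le U(x)\varpi(x-x'),
\end{equation}
where $U(x)=C^{R(x)}\{1+N(x)\}$. By \eqref{eq:gram}, $\Pr\{R(x)>R\}\le Ce^{-cR^d}$. Since $d\ge2$, all moments of $U(x)$ are bounded uniformly in $M$ and $L$. Also $\Pr\{\pi_*(x)\ne0\}\le Ce^{-cM^d}$.

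\vspace{0.3em}
\noindent\textit{Step 4: iteration}. Because $\int\varpi=1/2$, the Neumann series gives a bounded periodic solution of
\[
z(x')=r(x')+\int_{\R^d}z(x)\Er(x,x')dx .
\]
It is Lipschitz in the positions. Minkowski's inequality, stationarity and \eqref{eq:U} yield
\[
\|z(x)\|_j\le2\|r(x)\|_j,\qquad
\big\||\partial z(x)|\big\|_j\le2\big\||\partial r(x)|\big\|_j+\|z(x)U(x)\|_j .
\]
Both are bounded, by Lemma \ref{lem:poly} and H\"older's inequality. Put $\eta'_y=\int_{\R^d}z(x)b(x,y)dx$. Multiply \eqref{eq:recon} by $z(x)$ and integrate over $\T$ to get
\[
\sum_{y\in\Phi'\cap\T}\eta'_yg(y)=\int_\T(r-\pi_*z)g\qquad\text{whenever }g=P_2g .
\]
Jensen's inequality with the weight $\varpi(x-y)$, together with \eqref{eq:U}, gives
\[
\Ex\sum_{y\in\Phi'\cap\T}(|\eta'_y|+|\partial\eta'_y|)^j\le C_j\,\Ex\int_\T(|z|+|\partial z|)^jU^j\le C_jV .
\]
Choose $M$ so that $\|\pi_*(x)z(x)\|_4\le\epsilon$.

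Finally, carry this out for each of the $m=\lfloor\rho/\rho_0\rfloor$ colors. Set $\eta_y=\eta'_y/m$ and let $r^\flat$ be the average of the $m$ fields $\pi_*z$. Then \eqref{eq:quad} and \eqref{eq:weights} hold.
\end{proof}

\section{Proof of Theorem \ref{thm:main}(ii)}\label{app:upper}

We work on $\T$ in the units \eqref{eq:units}. Fix $\epsilon>0$ and take $L$ large. Constants depend only on $d$ unless a subscript indicates otherwise.

\subsection{Moving the parents}

Given $\Phi$, the process $X$ is Poisson with intensity $\Lambda=\alpha k*\Phi$. Let $(\xi_y)_{y\in\Phi}$ be velocities that are Lipschitz in the positions, given the number of parents and their colors. If $t$ increases at unit speed while the parents move with these velocities, then $\Lambda$ changes at the rate $\alpha k*\mu$, where
\[
\mu=\Delta\Phi-\dv(\xi\Phi),\qquad\text{that is,}\qquad
\mu(g)=\sum_y\{\Delta g(y)+\xi_y\cdot\nabla g(y)\}.
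\]
Put $T=\sum_y\nabla_y\cdot\xi_y$. For bounded $F=F(X)$, let $H=\Ex[F\mid\Phi]$. The parents are uniform given their number, so integration by parts gives
\begin{align*}
\partial_t\Ex F&=\Ex\Big[\partial_tH+\sum_y\xi_y\cdot\nabla_yH\Big]+\Ex[HT]\\
&=\Ex\Big[F\Big\{\int\frac{\alpha k*\mu}{\Lambda}\,d(X-\Lambda)+T\Big\}\Big].
\end{align*}
The ratio is taken to be zero when $\Phi$ is empty. The two terms in braces are orthogonal, and the score is the conditional expectation of their sum given $X$. Therefore
\begin{equation}\label{eq:transport}
\FI_L^\circ\le\Ex T^2+\Ex\int_\T\frac{(\alpha k*\mu)^2}{\Lambda}.
\end{equation}

Define the polynomial vector fields
\[
Y=\nabla PZ,\qquad A=-P(YZ)-\nabla\Delta^{-1}(1-P)|Y|^2 .
\]
Apply Lemma \ref{lem:quad} to each coordinate of $r=P_2(AZ)$, and choose
\begin{equation}\label{eq:xi}
\xi_y=\rho^{-1/2}Y(y)+\rho^{-1}A(y)-\rho^{-1/2}\eta_y .
\end{equation}
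Substituting $\Phi=\rho+\rho^{1/2}Z$ gives
\[
\mu=\rho^{1/2}\Delta(1-P)Z-\dv(YZ+A)-\rho^{-1/2}\dv(AZ-\eta\Phi).
\]
Since $PA=-P(YZ)$, it follows from \eqref{eq:quad} that
\begin{equation}\label{eq:mu}
P_2\mu=\rho^{1/2}\Xi-\rho^{-1/2}\dv P_2r^\flat,\qquad P\Xi=0,
\end{equation}
where $\Xi=\Delta(P_2-P)Z-\rho^{-1/2}\dv P_2(YZ+A)$ is a polynomial field. Apart from $r^\flat$, the motion cancels the change of scale on the whole band $|\omega|\le1$.

\subsection{The contribution of the parents}

Write $T=T_0+T_1+T_2$ according to the three terms of \eqref{eq:xi}.

Let $\psi$ be the convolution kernel of $P$. Since $\nabla\psi(0)=0$ and $\int\Delta\psi=0$,
\[
T_0=\rho^{-1}\sum_{y\ne y'}\Delta\psi(y-y')=\rho^{-1}\Ito_2(\Delta\psi),\qquad
\Ex T_0^2=2\sum_{|\omega|\le1}|\omega|^4 .
\]
Thus $\Ex T_0^2/V\to\Gamma_2$ as $L\to\infty$.

In $T_1$, the derivative acts both on the argument of $A$ and on the copies of $Z$ inside $A$. The first contribution is $\rho^{-1/2}\langle Z,\dv A\rangle$, and
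\[
\langle Z,\dv A\rangle=\langle Z,|Y|^2\rangle-\langle(1-P)Z,|Y|^2\rangle=\int|\nabla PZ|^2PZ .
\]
Symmetrizing $-\omega_1\cdot\omega_2$ on $\sum_i\omega_i=0$ shows that this cubic form has a kernel $h_3$ with transform $\frac16\sum_i|\omega_i|^2\,1\{\max_i|\omega_i|\le1\}$. The second contribution is $\rho^{-2}\iint h(y-y')\Phi(dy)(\Phi-\rho)(dy')$, where $\widehat h$ is bounded and has bounded support.

Expand both contributions in Wiener--It\^o integrals. By translation invariance, the components of orders zero and one form an affine function of $\Phi(\T)$. This function vanishes, because a divergence has mean zero given $\Phi(\T)$. Hence $T_1=\rho^{-2}\{\Ito_3(h_3)+\Ito_2(h_2)\}$, where $h_2$ is the symmetrization of $3h_3(y,y,y')+h(y-y')$. As $\|h_2\|_2^2\le CV$,
\[
\limsup_{L\to\infty}\Ex T_1^2/V\le\Gamma_3/\rho+C\rho^{-2}.
\]

On a flat torus of any dimension, Parseval's identity bounds the $L^2$ norm of a divergence by that of the full derivative. Apply this on $\T^{\Phi(\T)}$ and use \eqref{eq:weights} with $j=2$. This gives $\Ex T_2^2\le CV\rho^{-2}$.

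It remains to treat the cross term with $T_0$. Let $g=\Delta P\Phi$, so that $\nabla_yT_0=2\rho^{-1}\nabla g(y)$. Integration by parts gives
\[
\Ex[T_0T]=-\frac2\rho\Ex\sum_y\xi_y\cdot\nabla g(y)=\frac2\rho\Ex\sum_y\Delta g(y)-\frac2\rho\Ex\mu(g).
\]
The first term on the right is $2\sum_{|\omega|\le1}|\omega|^4=\Ex T_0^2$. By \eqref{eq:mu}, $\mu(g)=\int r^\flat\cdot\Delta Y$, whose mean is $O(\epsilon V)$. So $\Ex T^2=\Ex T_0^2+\Ex(T_1+T_2)^2+O(\epsilon V)$, and
\begin{equation}\label{eq:parents}
\limsup_{L\to\infty}\Ex T^2/V\le\Gamma_2+\Gamma_3/\rho+C\rho^{-3/2}+C\epsilon .
\end{equation}

\subsection{The contribution of the offspring}

By stationarity, the last term of \eqref{eq:transport} equals $V\Ex[\Omega J^2]$, where
\[
\Omega=\frac{\alpha\rho}{\Lambda(0)}1\{\Phi\ne\emptyset\},\qquad J=(\alpha/\rho)^{1/2}(k*\mu)(0).
\]

We first show that $\|\Omega\|_4\le C$, after enlarging $\rho_0$ if necessary. Let $\bar m$ be the expected number of parents in a ball of radius $\sigma$. As $\sigma\ge1$, we have $\bar m\ge c\rho_0$. Let $j\le L/(2\sigma)$ be a positive integer. Except with probability $\exp(-\bar mj^d/8)$, the ball of radius $j\sigma$ about the origin contains at least $\bar m/2$ parents. In that case $\Omega\le Ce^{j^2/2}$. In every case, $\Omega\le C\bar m\exp\{dL^2/(8\sigma^2)\}$. Decomposing according to the first successful $j$ gives
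\[
\Ex\Omega^4\le C\sum_{j\ge1}e^{2j^2-\bar m(j-1)^d/8}
+C\bar m^4\exp\Big\{\frac{dL^2}{2\sigma^2}-\frac{\bar m}8\Big\lfloor\frac L{2\sigma}\Big\rfloor^d\Big\}.
\]
This is bounded for $L\ge2\sigma$ and large $\rho_0$, because $d\ge2$.

Next, write $k=k_1+k_2$, where $\widehat k_1=\chi_0\widehat k$. Here $\chi_0$ is smooth and even, takes values in $[0,1]$, equals one on $|\omega|\le3/2$ and vanishes on $|\omega|\ge2$. Split $J=J_1+J_2$ accordingly.

By \eqref{eq:mu}, $J_1$ differs from $\alpha^{1/2}(k_1*\Xi)(0)$ by at most $C_\alpha\epsilon$ in $L^4$. The field $\Xi$ has only frequencies $|\omega|>1$, where $\alpha^{1/2}\widehat k\le1$. Thus $\alpha^{1/2}k_1*\Xi$ is a polynomial field. Lemma \ref{lem:poly} and Parseval's identity give
\[
\|J_1\|_4\le C+C_\alpha\epsilon,\qquad
\limsup_{L\to\infty}\|J_1\|_2\le C\Big(\int_{1<|\omega|\le2}\alpha^{1-|\omega|^2}d\omega\Big)^{1/2}+C_\alpha\epsilon .
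\]

Every Schwartz seminorm of $\widehat k_2$ is at most $\alpha^{-9/8}$ times a polynomial in $\log\alpha$. Hence $|\nabla k_2|+|\Delta k_2|\le C\alpha^{-1}\varpi$. The variable $(\Delta k_2*\Phi)(0)$ is a centered Poisson sum, so its $L^4$ norm is at most $C\alpha^{-1}\rho^{1/2}$. Lemma \ref{lem:poly} and \eqref{eq:weights} give $\Ex\sum_y|\xi_y|^8\le CV\rho^{-3}$. By H\"older's inequality and stationarity,
\[
\Ex\Big(\sum_y\varpi(y)|\xi_y|\Big)^4
\le\Big\{\Ex\Big(\sum_y\varpi(y)\Big)^7\Big\}^{1/2}\Big\{\Ex\sum_y\varpi(y)|\xi_y|^8\Big\}^{1/2}\le C\rho^2 .
\]
It follows that $\|J_2\|_4\le C\alpha^{-1/2}$.

Now use $\Ex[\Omega J^2]\le\|\Omega\|_4\|J\|_4\|J\|_2$ in \eqref{eq:transport}, together with \eqref{eq:parents}. Let $L\to\infty$ and then $\epsilon\to0$. Lemma \ref{lem:torus} yields
\[
\FI\le\Gamma_2+\frac{\Gamma_3}\rho+C\rho^{-3/2}
+C\Big(\int_{1<|\omega|\le2}\alpha^{1-|\omega|^2}d\omega\Big)^{1/2}+C\alpha^{-1/2}.
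\]
The last two terms do not depend on $\rho$ and tend to zero as $\alpha\to\infty$. Dividing by $\Gamma\to\Gamma_2$ proves (ii). \hfill$\Box$

\section{Proof of Corollary \ref{cor}}\label{app:cor}

We first bound $B$. Write $c(\omega)=\alpha\widehat k(\omega)+\widetilde c$. Then $\Ex|\widetilde c|^2=\alpha$ and $\Ex|\widetilde c|^4\le\alpha+3\alpha^2$. Since $\alpha\widehat k^2\le s\le2\alpha$,
\[
\big\||c(\omega)|^2-c(0)s\big\|_2\le2\alpha^{3/2}\widehat k+2\alpha+s\alpha^{1/2}\le6\alpha s^{1/2}.
\]
In the units \eqref{eq:units}, Minkowski's inequality gives
\[
B\le\frac{36}\rho\Big\{\int|\omega|^2(s-1)s^{-3/2}\db\omega\Big\}^2 .
\]
The integrand tends to zero off the unit sphere and is dominated by $|\omega|^2e^{1-|\omega|^2}$. So $B/\Gamma\to0$ uniformly in $\rho\ge\rho_0$. We have $\eff=(\Gamma/\FI)/(1+B/\Gamma)$ and $B\ge0$. Assertions (i) and (ii) now follow from Theorem \ref{thm:main}.

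For (iii), the mean of \eqref{eq:second} has limiting derivative $\lambda\int\widehat g\dot s\db\omega$ per unit volume. Its second Wiener--It\^o component in the Poisson process of clusters has limiting variance $2\lambda^2\int\widehat g^2s^2\db\omega$ per unit volume. By the Cauchy--Schwarz inequality, its Godambe information per unit volume is at most $\frac12\int(\dot s/s)^2\db\omega=\Gamma$. Theorem \ref{thm:main}(i) completes the proof. \hfill$\Box$

\end{document}
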